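# An Asymptotically Sharp Synthesis Window for Generic Filter Banks with Sparse Irregular Subsampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study exact local reconstruction from generic FIR filter banks in any dimension $d$, when each channel is sampled on its own, possibly aperiodic, pattern. The analysis filters are supported on a convex body dilated by a factor $a$. The patterns have uniform densities $\delta_c$ with sum $\rho>1$. Put $t_*=1/(\rho^{1/d}-1)$, and assume that no channel is too dense: $\delta_c t_*^d(1+t_*)<1$ for all $c$. We prove that, as $a\to\infty$, the smallest dilate of the body that can serve as a synthesis window has dilation factor $(t_*+o(1))a$, however the samples are arranged. Above this threshold, a window determines all but a vanishing fraction of the input values it touches. Below it, the samples are linearly independent and determine no input value. In particular, $C$ generic channels with large enough filters support any common pattern of uniform density $1/D$ when $D<C(1-C^{-1/(d+1)})^d$, whereas $D>C$ is impossible. The results concern exact reconstruction and do not bound the noise gain.

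## I. Introduction

### A. Short synthesis in generic filter banks

A multi-channel acquisition system passes one signal through $C$ filters and keeps part of each output. The filters are often fixed by physics, as with optical blurs or the receiver coils in magnetic resonance imaging (MRI). It is then natural to treat them as generic and ask how many nearby samples are needed for perfect reconstruction (PR) of one input value.

Sharif and Bresler [1] studied this question for one-dimensional finite impulse response (FIR) banks with filter length $m_h$, uniform $D$-fold subsampling, and $C\ge 2D$. They obtained a necessary and a sufficient synthesis length, separated by a gap proportional to $m_h$. They conjectured that the true minimum is the *counting length*, about $m_h/(C/D-1)$, at which equations and unknowns balance. They left higher dimensions open.

### B. Irregular sampling in multi-channel systems

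The applications that motivate [1] are often multidimensional, and their samples often do not lie on a lattice. Parallel MRI fills in missing data by local linear prediction [6] and is used with irregular patterns [7], [8]. Dead pixels, erasures and impulsive noise make even a regular pattern irregular, in a different way in each channel. Without periodicity there is no polyphase matrix, so the usual PR theory does not apply.

### C. Earlier work

Harikumar and Bresler studied deconvolver sizes without subsampling, in one and two dimensions [2], [3]. For uniform subsampling in one dimension, generic full rank of the associated Sylvester matrices is proved in [5]. Law, Fossum and Do [4] showed that a generic $C\times D$ polyphase matrix in $d$ variables has an FIR left inverse exactly when $C\ge D+d$. Their result does not give the minimal size of the inverse.

Irregular erasure patterns in one dimension can be decoded by a sliding window [10], and such decoders serve as building blocks for specially designed two-dimensional codes [11]. For MRI, [9] evaluates a given pattern for given coils.

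With lattice sampling and simplex supports, our question becomes a maximal-rank problem for generic forms. Anick's theorem [12] covers $d=2$ without subsampling. The results of [14]–[16] hold in every dimension. However, when the dimension is fixed and the two filter sizes grow proportionally, they require a growing number of channels. We know of no sharp window size for irregular patterns in dimension two or more.

### D. Present work

We address two questions for a fixed number of generic channels.

**[Q.1]** Which sampling patterns admit PR from a bounded window?

**[Q.2]** How large must the window be, and how does its size depend on the pattern?

We work under two restrictions. The filters must be large compared with the scale on which the patterns are evenly spread. Also, no channel may be sampled too densely, in the sense of condition (H) below. Under these restrictions every oversampled pattern admits PR, and to leading order the window size depends only on the total density. Condition (H) cannot simply be omitted (Section V).

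Several ingredients are known. Dimension counts on an incidence variety appear in [13], [15], [16]. The description of tangent spaces to Hankel rank loci by products of null vectors is in [17]. Leading exponents link products of polynomial spaces to the Brunn–Minkowski inequality in [18], [19].

The new steps deal with the irregular boundary of a window, where the analysis matrix can fail to have full column rank. We average over real translates of the window, which leaves only the densities in the estimate. We then show that the ranks of the Hankel matrices of an invisible input decrease geometrically as the window shrinks.

Section II gives the setup and tools. Sections III and IV prove the sufficient and necessary conditions, Section V answers Q.1 and Q.2, and Section VI concludes. The lemmas are proved in the Appendix.

## II. Preliminaries

### A. Notations and setup

We write $|\cdot|$ for Lebesgue measure, $\#$ for cardinality, and $Q_b=[0,b)^d$. Fix a compact convex set $K\subset\mathbb R^d$ of volume one with the origin in its interior, and fix $\nu$ with $[-1,1]^d\subset\nu K$. Convexity gives $mK+nK=(m+n)K$ for $m,n\ge0$. The *window of size $n$ at $p$* is $p+nK$.

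A *bank of size $a$* consists of filters $h_1,\dots,h_C$ supported on $A=aK\cap\mathbb Z^d$. For an input $x:\mathbb Z^d\to\mathbb C$, its outputs are
$$y_c[s]=\sum_{k\in A}h_c[k]\,x[s+k].$$
Reversing the taps turns this into convolution. Channel $c$ is sampled on a pattern $\Lambda_c\subset\mathbb Z^d$.

A finite set of samples *determines* $x[p]$ if $x[p]$ is a linear combination of them, with weights independent of $x$. Otherwise two inputs have the same samples and differ at $p$, so nonlinear reconstruction fails too. A property holds *generically* if it holds for all taps outside a proper algebraic set. It then holds with probability one for real or complex taps drawn from a density.

Let $b$ be a positive integer. A set $\Lambda\subset\mathbb Z^d$ is *$(\delta,b)$-dense* if $\#(\Lambda\cap(u+Q_b))\ge\delta b^d$ for all $u\in\mathbb R^d$. It is *$(\delta,b)$-sparse* if the reverse inequality holds for all $u$. It has *uniform density* $\delta$ if $b^{-d}\#(\Lambda\cap(u+Q_b))\to\delta$ uniformly in $u$ as $b\to\infty$. For a finite $(\delta,b)$-sparse set $S$, integrating $\#(S\cap(u+Q_b))$ over $u$ gives
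$$\#S\le\delta\,|S-Q_b|.\tag{1}$$

Fix positive numbers $\delta_1,\dots,\delta_C$ whose sum $\rho$, the *oversampling factor*, exceeds one. At these densities, a window of size $n$ holds about $\rho n^d$ samples, which involve about $(n+a)^d$ unknowns. The two counts agree at $n=t_*a$, where
$$t_*=\frac1{\rho^{1/d}-1}.$$
Our standing hypothesis is
$$\rho>1\qquad\text{and}\qquad\delta_c\,t_*^d(1+t_*)<1\quad(c=1,\dots,C).\tag{H}$$
For example, (H) holds if $\rho>2^d$ and every $\delta_c\le1/2$. It holds for any given $\rho>1$ if the individual densities are small enough. All constants below, including those in $O(\cdot)$, depend only on $d$, $K$ and $\delta_1,\dots,\delta_C$.

### B. PR in the polynomial domain

For $W\subset\mathbb R^d$, let $P(W)$ be the space of Laurent polynomials with exponents in $W\cap\mathbb Z^d$. We regard each $h_c$ as an element of $P(A)$. For spaces $X,Y$ of Laurent polynomials, $XY$ denotes the span of all products. For a space $F$ and a bounded set $W$, define the *defect*
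$$\operatorname{def}(F,W)=\dim P(W)-\dim\big(F\cap P(W)\big).$$
It is nondecreasing in $W$ and nonincreasing in $F$.

Pair signals with polynomials by $\langle x,f\rangle=\sum_kx[k]f[k]$. For finite $S\subset\mathbb Z^d$, let $H_S(x)$ be the Hankel matrix with entries $x[s+k]$, where $s\in S$ and $k\in A$. The samples of channel $c$ on $S$ form the vector $H_S(x)h_c$, and
$$f^{\mathsf T}H_S(x)\,g=\langle x,fg\rangle\qquad(f\in P(S),\ g\in P(A)).\tag{2}$$

The first lemma describes a typical bank together with a typical input that its samples cannot see.

**Lemma 1.** *Let $S_1,\dots,S_C$ and $\Omega$ be finite subsets of $\mathbb Z^d$ with $S_c+A\subset\Omega$. There are a bank $h$ and a vector $\bar x\in\mathbb C^\Omega$ with the following properties. For $S+A\subset\Omega$, let $r(S)$ be the rank of $H_S(\bar x)$, and let $X(S)\subset P(S)$ and $Y(S)\subset P(A)$ be its left and right null spaces. Put $E=\sum_cX(S_c)h_c$.*

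*(a) $X(S)Y(S)\subset E$ for every such $S$.*

*(b) If $S_c'\subset S_c$, and $W$ is a bounded set with $S_c'+A\subset W\cap\mathbb Z^d\subset\Omega$ for all $c$, then $\sum_cr(S_c')\le\operatorname{def}(E,W)$.*

*(c) If $\bar x[p]=0$, then the samples on $S_1,\dots,S_C$ generically determine $x[p]$.*

*(d) If $X(S_c)=0$ for all $c$, then generically these samples are linearly independent and determine no input value.*

### C. Leading exponents and volumes

Order $\mathbb Z^d$ lexicographically. For a finite-dimensional space $F$ of Laurent polynomials, let $\operatorname{le}F$ be the set of leading exponents of its nonzero elements. Gaussian elimination gives $\#\operatorname{le}F=\dim F$. Leading exponents add under multiplication, so
$$\operatorname{le}X+\operatorname{le}Y\subset\operatorname{le}(XY).\tag{3}$$
We estimate such sums with a functional form of the Brunn–Minkowski inequality.

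**Lemma 2.** *Let $G\subset\mathbb R^d$ be bounded, measurable and nonempty. Let $\eta,\zeta\ge0$ be integrable, with $\eta$ vanishing outside a set of measure $v>0$. If $\zeta(s+\alpha)\ge\eta(\alpha)$ for all $s\in G$ and $\alpha\in\mathbb R^d$, then*
$$\int\zeta\ \ge\ \big(1+(|G|/v)^{1/d}\big)^d\int\eta.$$

We also use that, for $t>0$ and $0\le\xi\le1$,
$$\Big(1-\frac{\xi}{1+t}\Big)\Big(\frac{1+t(1-\xi)^{1/d}}{1+t}\Big)^d\ge1-\xi.\tag{4}$$
Indeed, by the weighted arithmetic–geometric mean inequality, the two factors are at least $(1-\xi)^{1/(1+t)}$ and $(1-\xi)^{t/(1+t)}$.

## III. Minimum Window for PR: Generic Sufficient Condition

### A. Statement of the result

**Theorem 1 (sufficient size).** *Assume (H). There are constants $B,\kappa>0$ such that the following holds for a generic bank of size $a$, whenever $a\ge3$ and $b\log a\le\kappa a$. Put*
$$n^{\mathrm S}=t_*a+B\sqrt{ab\log a}.$$
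*For all $(\delta_c,b)$-dense patterns $\Lambda_c$ and all $p\in\mathbb Z^d$, the samples in $p+n^{\mathrm S}K$ determine every input value in $p+(1+t_*)aK$.*

One bank thus serves all admissible patterns at once, including patterns chosen with knowledge of the bank.

### B. Proof of the sufficient-size theorem

By (H), we can choose $t_1>t_*$ and an integer $L\ge1$ such that
$$\omega\,\delta_c\,t_1^d(1+t_1)\le1\quad\text{for all }c,\qquad\text{where }\omega=(1+1/L)^d.\tag{5}$$
Put
$$\ell=Lb,\qquad e=\nu\ell,\qquad a'=a-e,\qquad\Delta=\sqrt{ab\log a}.$$
Then $[-\ell,\ell]^d\subset eK$. Both $b/\Delta$ and $\Delta/a$ are at most $\sqrt\kappa$, so $2e\le\Delta\le a$ when $\kappa$ is small.

The main estimate bounds the defect of a product. It has no additive boundary term, which is what allows us to iterate it down to zero.

**Lemma 3.** *Let $\Lambda$ be $(\delta,b)$-dense. Let $m>0$, put $t=m/a'$, and suppose that $\omega\delta t^d(1+t)\le1$. If the subspaces $X\subset P(\Lambda\cap(m+e)K)$ and $Y\subset P(A)$ both have codimension $r$, then*
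$$\operatorname{def}\big(XY,\,(m+a-2e)K\big)\le(1+1/t)^d\,\frac r\delta.$$

*Nested windows.* Define
$$n_j=t_*a+\Delta+3ej,\qquad\gamma=\rho^{-1}(1+a/n_0)^d.$$
Since $\rho=(1+1/t_*)^d$ and $n_0\le(1+t_*)a$,
$$\gamma=\Big(1-\frac{\Delta}{(1+t_*)n_0}\Big)^d\le\exp\Big(-\frac{\Delta}{(1+t_*)^2a}\Big).$$
As $\#A=O(a^d)$, there is a positive integer $J=O(a\log a/\Delta)$ with
$$\gamma^J\,C\,\#A<1.\tag{6}$$
We have $3eJ=O(ab\log a/\Delta)=O(\Delta)$. Hence $n_J\le t_*a+B\Delta$ for a constant $B$. Decreasing $\kappa$, we also get $n_J\le t_1a'$.

*Decay of the ranks.* Translate so that $p=0$. Apply Lemma 1 with $S_c=\Lambda_c\cap n_JK$ and $\Omega=(n_J+a)K\cap\mathbb Z^d$. For $0\le j\le J$, write
$$S_{c,j}=\Lambda_c\cap n_jK,\qquad R_j=\sum_cr(S_{c,j}).$$

Fix $j<J$ and a channel $c$. Let $X=X(S_{c,j+1})$, $Y=Y(S_{c,j+1})$ and $m=n_j+2e$, so that $m+e=n_{j+1}$. Both spaces have codimension $r(S_{c,j+1})$. Also $n_0/a\le m/a'\le t_1$, so (5) allows us to use Lemma 3. Lemma 1(b), Lemma 1(a) and Lemma 3 give, in turn,
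$$R_j\le\operatorname{def}\big(E,(n_j+a)K\big)\le\operatorname{def}\big(XY,(n_j+a)K\big)\le(1+a/n_0)^d\,\frac{r(S_{c,j+1})}{\delta_c}.$$
Multiplying by $\delta_c$ and summing over $c$ yields
$$R_j\le\gamma R_{j+1}.$$
Since $R_J\le C\,\#A$, inequality (6) gives $R_0<1$. Thus $R_0=0$, and $\bar x$ vanishes on $S_{1,0}+A$.

*The recovered region.* Let $q\in(1+t_*)aK\cap\mathbb Z^d$. Because $\Delta\ge2e$, we can write $q=s+\alpha$ with $s\in(n_0-e)K$ and $\alpha\in a'K$. Choose $\lambda\in\Lambda_1\cap(s+Q_b)$. Then $\lambda\in S_{1,0}$ and $q-\lambda\in A$, so $\bar x[q]=0$. By Lemma 1(c), the samples generically determine $x[q]$.

For given $a$ and $b$, there are only finitely many possible tuples $(S_1,\dots,S_C)$. The union of their exceptional sets is a proper algebraic set, and any bank outside it works for every pattern and every $p$. ∎

## IV. Minimum Window for PR: Generic Necessary Condition

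### A. Statement of the result

The converse places no restriction on the shape of the window, which may differ between channels.

**Theorem 2 (necessary size).** *Assume (H). There are constants $B,\kappa>0$ such that, whenever $b\le\kappa a$, the number*
$$n^{\mathrm N}=t_*a-B\sqrt{ab}$$
*is positive and the following holds for a generic bank of size $a$. Let $S_c$ be any $(\delta_c,b)$-sparse sets with $\#S_c\le\delta_c(n^{\mathrm N})^d$ for all $c$. Then the samples on $S_1,\dots,S_C$ are linearly independent and determine no input value.*

### B. Proof of the necessary-size theorem

Put $\epsilon=\sqrt{b/a}$ and $t=n^{\mathrm N}/a=t_*-B\epsilon$. We choose $B$ below, and then take $\kappa$ small enough that $t\ge t_*/2$. The implied constants in this proof do not depend on $B$.

Fix the sets $S_c$ and apply Lemma 1 with $\Omega=\bigcup_c(S_c+A)$. By part (d), it suffices to prove that every $X(S_c)$ is zero. Suppose not. Choose $c$ to maximize $w=\dim X(S_c)/\delta_c$, and put $\mathsf X=\operatorname{le}X(S_c)$ and $\mathsf Y=\operatorname{le}Y(S_c)$. By (3) and Lemma 1(a),
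$$\#(\mathsf X+\mathsf Y)\le\dim E\le\rho w.\tag{7}$$
We show that the sumset is larger than this.

Write $w=(1-\xi)(ta)^d$, where $0\le\xi<1$. By (H) and $t\le t_*$,
$$r(S_c)=\#S_c-\delta_cw\le\delta_c\,\xi\,(ta)^d\le\frac{\xi a^d}{1+t}.$$
The cubes $k+Q_1$ with $k\in A$ cover $(a-\nu)K$, so $\#A\ge(a-\nu)^d$. Also, $1-\xi/(1+t)\ge t/(1+t)$ is bounded away from zero. Therefore
$$\#\mathsf Y=\#A-r(S_c)\ge(1-O(\epsilon))\,a^d\Big(1-\frac\xi{1+t}\Big).\tag{8}$$

Let $G=\mathsf X-Q_b$. Since $\mathsf X\subset S_c$, inequality (1) gives $|G|\ge w$. With $\ell=\sqrt{ab}$, define
$$\eta(\alpha)=\ell^{-d}\,\#\big(\mathsf Y\cap(\alpha+Q_\ell)\big),\qquad\zeta(u)=\ell^{-d}\,\#\big((\mathsf X+\mathsf Y)\cap(u+Q_{\ell+b})\big).$$
Their integrals are $\#\mathsf Y$ and $(1+\epsilon)^d\,\#(\mathsf X+\mathsf Y)$. The function $\eta$ vanishes outside $(1+\nu\epsilon)aK$.

For $s\in G$, choose $\lambda\in\mathsf X\cap(s+Q_b)$. Translation by $\lambda$ maps $\mathsf Y\cap(\alpha+Q_\ell)$ into $(\mathsf X+\mathsf Y)\cap(s+\alpha+Q_{\ell+b})$. Hence $\zeta(s+\alpha)\ge\eta(\alpha)$. Lemma 2, (8) and (4) now give, for some constant $B_0>0$ and small $\kappa$,
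$$\begin{aligned}\#(\mathsf X+\mathsf Y)&\ge(1-B_0\epsilon)\,a^d\big(1+t(1-\xi)^{1/d}\big)^d\Big(1-\frac\xi{1+t}\Big)\\&\ge(1-B_0\epsilon)\,(1+1/t)^d\,w.\end{aligned}\tag{9}$$
Moreover,
$$\frac{(1+1/t)^d}{\rho}\ge\frac{1+1/t}{1+1/t_*}\ge1+\frac{B\epsilon}{t_*(1+t_*)}.$$
Take $B=3B_0t_*(1+t_*)$, and require $B_0\epsilon\le1/2$. Then $(1-B_0\epsilon)(1+3B_0\epsilon)>1$, so (9) contradicts (7).

It remains to obtain one exceptional set for all choices of the $S_c$. Join two samples when their footprints $s+A$ intersect. Different connected components involve disjoint sets of input values, so both conclusions can be checked one component at a time. Each component satisfies the hypotheses and has bounded cardinality. Up to translation there are only finitely many such components, and we take the union of their exceptional sets. ∎

## V. Tightness and Consequences

The two theorems agree to leading order, which answers Q.2.

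**Corollary 1 (minimum window).** *Let the patterns $\Lambda_c$ have uniform densities $\delta_c$ satisfying (H). For a generic bank of size $a$, the least size of a window at $p$ that determines $x[p]$ is*
$$\frac{(1+o(1))\,a}{\rho^{1/d}-1}\qquad(a\to\infty),$$
*uniformly in $p$. The same holds for the least size that determines a missing output $y_c[p]$, where $p\notin\Lambda_c$.*

*Proof.* For small $\varepsilon>0$, both tuples $(1\pm\varepsilon)\delta_c$ satisfy (H). For a fixed large $b$, each $\Lambda_c$ is $((1-\varepsilon)\delta_c,b)$-dense and $((1+\varepsilon)\delta_c,b)$-sparse, even after one point is added.

Theorem 1 gives both upper bounds, since $y_c[p]$ depends only on the input in $p+aK$. By (1), a $(\delta,b)$-sparse set has at most $\delta(n+\nu b)^d$ points in a window of size $n$. Theorem 2 therefore gives both lower bounds; for the second, add $p$ to $\Lambda_c$ and use linear independence. Finally, let $\varepsilon\to0$. ∎

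For uniform subsampling in one dimension, this is the leading term $m_h/(C/D-1)$ of the counting length of [1].

**Random patterns.** Suppose that each location belongs to $\Lambda_c$ independently with probability $\delta_c$, and that (H) holds. For fixed $p$, the formula for $x[p]$ then holds in probability. To see this, take $b=\lceil\sqrt a\rceil$. By Hoeffding's inequality, with probability tending to one, all $O(a^d)$ discrete cubes of side $b$ that meet $p+(t_*+1)aK$ have densities within $(1\pm\varepsilon)\delta_c$. Outside that window, fill the patterns to apply Theorem 1 and empty them to apply Theorem 2.

**Self-calibration.** Interpolation weights for missing outputs can be fitted without knowing the channels, as in [6]. Indeed, a linear relation that holds on a spanning set of input patches holds for all inputs. Under its hypotheses, Corollary 1 locates the kernel size at which exact weights first exist.

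The next corollary answers Q.1 when the channels share a pattern, as in parallel MRI.

**Corollary 2 (admissible subsampling).** *Let all $C$ channels use one pattern of uniform density $1/D$, where $D\ge1$ is real. If*
$$D<C\big(1-C^{-1/(d+1)}\big)^d,$$
*then for all large $a$, a generic bank of size $a$ admits PR from windows of bounded size. If $D>C$, no bank does.*

*Proof.* For $D<C$, put $\theta=(D/C)^{1/d}$, so that $t_*=\theta/(1-\theta)$. Condition (H) becomes $C(1-\theta)^{d+1}>1$, which is the displayed inequality. Now apply Corollary 1. Conversely, PR from bounded windows recovers the $N^d$ input values in a large cube from $(C/D+o(1))N^d$ samples. This forces $C\ge D$. ∎

For fixed $d$, the admissible subsampling factor is thus $(1-o(1))C$ as $C\to\infty$. With 32 channels, the condition allows $D=15$ in two dimensions and $D=6$ in three.

Short synthesis filters confine the effect of a noise spike to its neighborhood, which was one motivation for [1]. Because Theorem 1 holds for all patterns at once, sparse spikes can be removed entirely.

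**Corollary 3 (impulsive noise).** *Take the parameters and the generic bank of Theorem 1. Let $\Lambda_c$ be $(\delta_c+2\varepsilon_c,b)$-dense, and let the samples of channel $c$ be altered arbitrarily on an unknown $(\varepsilon_c,b)$-sparse set. All inputs consistent with the received values in $p+n^{\mathrm S}K$ under this error model agree on $p+(1+t_*)aK$.*

*Proof.* Two such inputs have equal samples in the window, outside the union of their two error sets. Removing that union from $\Lambda_c$ leaves a $(\delta_c,b)$-dense pattern, to which Theorem 1 applies. ∎

This is a uniqueness statement and does not provide a fast decoder.

**A hypothesis such as (H) is needed.** Take $d=C=2$ and $\Lambda_1=\Lambda_2=\mathbb Z^2$, so that $\rho=2$ and $t_*=1+\sqrt2$. Generic polynomials $h_1,h_2$ have a common zero $z_0$ with nonzero coordinates [4]. The input $x[k]=z_0^k$ vanishes nowhere and produces zero output, so the conclusion of Theorem 1 fails. The identity $h_2h_1-h_1h_2=0$ is a dependence among the samples in a window of size $a<t_*a$, so the independence conclusion of Theorem 2 fails as well.

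## VI. Summary and Conclusions

We considered generic banks with large convex supports, sampled on evenly spread patterns whose densities satisfy (H). In this regime, balancing equations against unknowns gives the minimum synthesis window to leading order, in every dimension. Lattice, aperiodic and random patterns of the same total density have the same threshold.

The results are asymptotic and do not give the exact minimum for a fixed small filter. We do not claim that (H) or the error terms are optimal. The arrangement of the samples may still strongly affect the noise gain, and quantifying that effect remains open.

## Appendix: Proofs of Lemmas

### Proof of Lemma 1

Let $M(h)$ be the linear map sending $x\in\mathbb C^\Omega$ to $(H_{S_c}(x)h_c)_{c=1}^C$. Let $\mathcal O$ be the nonempty Zariski-open set of banks on which $M$ attains its largest rank, and let $k$ be the nullity there. Then
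$$Z=\{(h,x):h\in\mathcal O,\ M(h)x=0\}$$
is a vector bundle over $\mathcal O$. It is therefore smooth and irreducible, of dimension $C\,\#A+k$.

Choose $(h,\bar x)\in Z$ at which every $H_S$ attains its largest rank on $Z$. Require also that $\bar x[p]\ne0$ whenever the coordinate $x[p]$ is not identically zero on $Z$. These are finitely many nonempty open conditions, so they can be met together. If $\bar x[p]=0$, then $x[p]$ vanishes on $\ker M(h')$ for every $h'\in\mathcal O$. This proves (c).

A tangent vector $(\dot h,\dot x)$ to $Z$ at the chosen point satisfies
$$H_{S_c}(\dot x)h_c=-H_{S_c}(\bar x)\dot h_c\qquad(c=1,\dots,C).\tag{10}$$
The solutions of (10) with $\dot h=0$ form a space of dimension $k$, so the whole solution space has dimension at most $C\,\#A+k$. It therefore equals the tangent space, and every $\dot h$ occurs in a solution.

Let $T$ be the space of all $\dot x$ that occur. Then $\dot x\in T$ exactly when each $H_{S_c}(\dot x)h_c$ lies in the range of $H_{S_c}(\bar x)$, that is, when it is annihilated by $X(S_c)$. By (2), $T$ and $E$ are each other's annihilators.

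For (a), let $f\in X(S)$, $g\in Y(S)$ and $\dot x\in T$. Take a smooth curve $(h(\tau),x(\tau))$ in $Z$ through the chosen point, with $x'(0)=\dot x$. The rank of $H_S(x(\tau))$ is constant near $\tau=0$, so $g$ extends to a smooth family with $H_S(x(\tau))g(\tau)=0$. Differentiating at zero and multiplying by $f^{\mathsf T}$ gives $\langle\dot x,fg\rangle=0$. Hence $fg\in E$.

For (b), keep only the rows of (10) indexed by the sets $S_c'$. As $\dot h$ varies, the right sides fill a space of dimension $\sum_cr(S_c')$. The left sides are linear functions of the restriction of $\dot x$ to $W$. So the restriction of $T$ to $W$ has at least that dimension. Its annihilator in $P(W)$ is $E\cap P(W)$, so its dimension equals $\operatorname{def}(E,W)$.

For (d), each $H_{S_c}(\bar x)$ has full row rank, so (10) shows that $M(h)$ is onto. The samples are then independent throughout $\mathcal O$. Also $E=0$ and $T=\mathbb C^\Omega$, so no coordinate $x[p]$ vanishes identically on $Z$. Appending the row $x\mapsto x[p]$ to $M$ thus raises the rank for some bank in $\mathcal O$, and hence for a generic bank. Input values outside $\Omega$ do not affect the samples. ∎

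### Proof of Lemma 2

We use the usual level-set argument. The Brunn–Minkowski inequality [20] states that a measurable set containing the sum of two nonempty measurable sets $G,F\subset\mathbb R^d$ has measure at least $(|G|^{1/d}+|F|^{1/d})^d$.

For $\theta>0$, put $F_\theta=\{\eta>\theta\}$. Then $G+F_\theta\subset\{\zeta>\theta\}$ and $|F_\theta|\le v$. If $F_\theta$ is nonempty,
$$|\{\zeta>\theta\}|\ge\big(|G|^{1/d}+|F_\theta|^{1/d}\big)^d\ge\big(1+(|G|/v)^{1/d}\big)^d\,|F_\theta|.$$
The outer inequality also holds if $F_\theta$ is empty. Integrating over $\theta$ proves the lemma. ∎

### Proof of Lemma 3

*An averaging identity.* Let $\Gamma\subset\mathbb Z^d$, let $F\subset P(\Gamma)$ be finite-dimensional, let $W$ be a convex body, and let $Q$ be a bounded box. For $q\in\Gamma$ and $u\in W$, say that $F$ *misses* $(q,u)$ if
$$q\notin\operatorname{le}\big(F\cap P(W+q-u)\big).$$
Let $N_F(u)$ count the points $q\in\Gamma\cap(u+Q)$ for which this happens. The condition depends only on which lattice points lie in $W+q-u$, so $N_F$ is measurable.

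For each $\sigma$, exactly $\operatorname{def}(F,\Gamma\cap(W+\sigma))$ points of $\Gamma\cap(W+\sigma)$ are not leading exponents of $F\cap P(W+\sigma)$. Substituting $\sigma=q-u$ for each $q$ gives
$$\int_WN_F(u)\,du=\int_Q\operatorname{def}\big(F,\Gamma\cap(W+\sigma)\big)\,d\sigma.\tag{11}$$

We use (11) three times, with $U=(m+a')K$:

| $F$ | $\Gamma$ | $W$ | $Q$ |
|---|---|---|---|
| $X$ | $\Lambda$ | $mK$ | $Q_b$ |
| $Y$ | $\mathbb Z^d$ | $a'K$ | $(-b,\ell)^d$ |
| $XY$ | $\mathbb Z^d$ | $U$ | $Q_\ell$ |

In the first two cases, $W+\sigma$ lies in $(m+e)K$ and $aK$, respectively, so the defects in (11) are at most $r$. In the third case, $U+\sigma$ contains $(m+a-2e)K$. Hence
$$\int N_X\le b^dr,\qquad\ell^{-d}\!\int N_Y\le\omega r,\qquad\operatorname{def}\big(XY,(m+a-2e)K\big)\le\ell^{-d}\!\int N_{XY}.\tag{12}$$

Put $\xi=r/(\delta m^d)$. Then $\xi|U|=(1+1/t)^dr/\delta$, so it suffices to prove
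$$\ell^{-d}\int N_{XY}\le\xi\,|U|.\tag{13}$$
Since $N_{XY}\le\ell^d$, we may assume that $\xi<1$.

*A pointwise comparison.* Let $G$ be the set of $s\in mK$ for which $X$ does not miss $(\lambda,s)$ for at least one $\lambda\in\Lambda\cap(s+Q_b)$. On $mK\setminus G$, density gives $N_X\ge\delta b^d$. By (12),
$$|G|\ge m^d-r/\delta=(1-\xi)m^d>0.$$

Fix $s\in G$, a corresponding $\lambda$, and $\alpha\in a'K$. There is a polynomial $f\in X$ with leading exponent $\lambda$ and support in $mK+\lambda-s$. For a lattice point $q\in s+\alpha+Q_\ell$, put $\beta=q-\lambda$. Then $\beta\in\alpha+(-b,\ell)^d$.

If $Y$ does not miss $(\beta,\alpha)$, some $g\in Y$ has leading exponent $\beta$ and support in $a'K+\beta-\alpha$. The product $fg$ has leading exponent $q$ and support in $U+q-(s+\alpha)$. So $XY$ does not miss $(q,s+\alpha)$. Since $q\mapsto\beta$ is injective,
$$N_{XY}(s+\alpha)\le N_Y(\alpha)\qquad(s\in G,\ \alpha\in a'K).\tag{14}$$

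*Conclusion.* Let $\eta=\max(0,1-\ell^{-d}N_Y)$ on $a'K$ and $\zeta=1-\ell^{-d}N_{XY}$ on $U$, both extended by zero. By (14), Lemma 2 applies with $v=(a')^d$. By (12) and the hypothesis on $t$,
$$\int\eta\ge v-\omega r=v\,(1-\omega\delta t^d\xi)\ge v\Big(1-\frac\xi{1+t}\Big).$$
Lemma 2 and (4) now give
$$\int\zeta\ge v\big(1+t(1-\xi)^{1/d}\big)^d\Big(1-\frac\xi{1+t}\Big)\ge v(1+t)^d(1-\xi)=(1-\xi)|U|.$$
This is (13). ∎
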